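# The Price of Weak Dependence in Combination Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests that combine many $p$-values are usually calibrated under independence and then used whenever the dependence is believed to be weak. We determine what this practice costs when nothing is assumed beyond uniform marginals and a strong mixing rate $a(h)$. Let $\delta_K$ be the scale at which $a(K\delta_K)\approx\delta_K$, where $K$ is the number of $p$-values. We construct a single rank-based screen that exchangeable data pass with probability tending to one. After screening, every symmetric monotone test is asymptotically at most as liberal under mixing as it is for independent $p$-values multiplied by $1-M_K\delta_K$, where $M_K\to\infty$ arbitrarily slowly. Conversely, no procedure can avoid the effect of the factor $1-\delta_K/M_K$. This gives necessary and sufficient conditions for making a test valid under mixing, at a fixed level, without losing power against any i.i.d. alternative. The condition is $a(h)=o(1/\log h)$ for the positive Cauchy and harmonic mean tests, and $a(h)=o(1/h)$ for Fisher's test. Every rate suffices for the Simes test, and no rate suffices for the Cauchy combination test.

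## 1 Introduction

A genome scan produces a long list of $p$-values, ordered by position. Nearby entries may be dependent, while distant ones are nearly independent. The joint law is rarely known, yet the analyst must decide whether the list contains any signal.

Let $p_1,\ldots,p_K$ be the $p$-values, each uniform under the global null hypothesis. The classical rules of Fisher, Pearson, Stouffer and Edgington reject for large $\sum_i\phi(p_i)$, with $\phi(p)=-\log p$, $\log(1-p)$, $-\Phi^{-1}(p)$ and $-p$, respectively. The tests of Tippett and Simes, and higher criticism (Donoho and Jin, 2004), use the order statistics. All are calibrated under independence.

Heavy-tailed transformations are meant to be less sensitive to dependence. They include the Cauchy combination test (CCT; Liu and Xie, 2020), the harmonic mean $p$-value (HMP; Wilson, 2019) and the positive Cauchy combination test (PCCT; Ouyang et al., 2024):
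$$
T_{\rm CCT}=\frac1K\sum_i\cot(\pi p_i),\qquad T_{\rm HMP}=\frac1K\sum_i\frac1{p_i},\qquad T_{\rm PCCT}=\frac1K\sum_i\cot(\pi p_i/2).
$$
Most of their theory lets the level tend to zero and restricts the joint tails of pairs (Fang et al., 2023; Gui et al., 2025; Yang and Xue, 2026). At a fixed level, Ota (2026) studies the CCT in the equicorrelated Gaussian model. Thresholds valid under arbitrary dependence exist, but they cost a factor of order $\log K$ (Vovk and Wang, 2020; Chen et al., 2023). Hall and Jin (2008) and Zhong et al. (2013) treat higher criticism and thresholding statistics under dependence.

The closest work is Ouyang et al. (2024). Under bivariate normality and strong mixing, they obtain the same limits for the PCCT and the CCT as under independence. They advise using the resulting thresholds unless there is evidence against weak dependence, and they ask for more general dependence structures under which power is retained. Their advice raises a basic question: can a check on the observed list justify an independence threshold, with no model for the joint law?

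We answer this question in three parts. First, we show that a mixing null can imitate independent $p$-values that have all been shrunk slightly, and that no check can expose this. Second, and mainly, we prove that this shrinkage is the only obstacle: one screen removes every other effect of mixing, for all symmetric monotone tests at once. Third, we find the exact mixing rate that each of the tests above can tolerate without losing power. To our knowledge, no earlier result gives fixed-level validity under mixing for this whole class of tests.

Several ingredients have precedents. Hiding a compensating effect on a rare event goes back to Bahadur and Savage (1956). The rate $o(1/h)$ appears in the central limit theorem of Merlevède and Peligrad (2000). We use Bernstein's blocks and Lindeberg's replacement method. Lemma A.1 is a strong mixing analogue of bounds on embedding expanders (Matoušek, 1997), and its proof uses the standard exponential race for correlated sampling.

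Section 2 gives the lower bounds, Section 3 the main theorem, and Section 4 its consequences. Section 5 concludes. All proofs are in the Appendix.

## 2 The Connection between Weak Dependence and Rescaled $p$-values

For $p=(p_1,\ldots,p_K)\in(0,1]^K$, let
$$
\alpha_h=\max_k\ \sup\big\{|{\rm pr}(E\cap E')-{\rm pr}(E){\rm pr}(E')|:\ E\in\sigma(p_i,\,i\le k),\ E'\in\sigma(p_i,\,i\ge k+h)\big\}.
$$
A *rate* is a positive nonincreasing sequence $a(h)\to0$. The null class $\mathcal P_K(a)$ consists of all laws with uniform marginals and $\alpha_h\le a(h)$ for all $h\geq 1$. Neither stationarity nor bivariate normality is required. Ouyang et al. (2024) assume that $K\alpha_h\to0$ for some $h=o(K)$. For a fixed rate, this is equivalent to $a(h)=o(1/h)$.

Define
$$
m_K=\min\{m\ge1:a(m)\le m/K\},\qquad \delta_K=m_K/K .
$$
Then $m_K\to\infty$ and $\delta_K\to0$. For example, $a(h)=h^{-\gamma}$ gives $\delta_K\sim K^{-\gamma/(1+\gamma)}$.

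Mixing alone does not justify the independence threshold, however fast the rate is.

**Proposition 2.1.** *Calibrate the PCCT or the HMP to have limiting size $\alpha\in(0,1)$ under independence. For every rate $a$, its largest rejection probability over $\mathcal P_K(a)$ is at least $1-e^{-1}-o(1)$.*

The law behind this proposition has visible clusters of small $p$-values, so a check could catch it. The next law cannot be caught. Write $E_x$ for expectation when the $p_i$ are i.i.d. uniform on $(0,1-x]$.

**Theorem 2.1.** *Let $a$ be a rate, $h\ge1$ an integer, and $x\in(0,1)$ with $x\le a(h)$. There is a stationary law $P\in\mathcal P_K(a)$ such that every test $\varphi$, randomized or not, satisfies*
$$
E_P\varphi\ge(1-x)^{1+K/h}E_x\varphi. \tag{2.1}
$$
*In particular, if $m_K\ge2$, $\delta_K\le1$ and $M\ge2$, then*
$$
\sup_{P\in\mathcal P_K(a)}E_P\varphi\ge(1-3/M)\,E_{\delta_K/M}\varphi. \tag{2.2}
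$$

## 3 The Screened Critical Region

Call a Borel set $\mathcal R\subset(0,1]^K$ a *combination region* if it is invariant under permutations, and if lowering a coordinate of a point of $\mathcal R$ keeps it in $\mathcal R$. Every test in Section 1 rejects on such a region. Put $\rho_K(\mathcal R,x)=E_x1_{\mathcal R}$, which is nondecreasing in $x$.

**Assumption 1.** *The rate satisfies $a(h)\ge ch^{-\gamma}$ for some $c,\gamma>0$.*

This excludes no mixing sequence, because $a$ is only an upper bound and may be enlarged.

To define the screen, write $m=m_K$ and $\delta=\delta_K$, and set
$$
B=1/\delta,\qquad n=\lfloor B^{1/(40+20\gamma)}\rfloor,\qquad \ell(z)=\log(B+z),\qquad v(z)=\min(z,K-z).
$$
Assumption 1 gives $m^{1+\gamma}\ge cK$, so $n^{20}\le\min(B,m)$ for large $K$.

Starting at index 1, lay out $L=\lfloor K/\{(n^3+1)m\}\rfloor$ *long blocks* $I_1,\ldots,I_L$. Each consists of $n^3$ consecutive *short blocks* of length $m$ and is followed by a gap of length $m$. Let $I=\bigcup_bI_b$, $H_1=\{i\le K/3\}$ and $H_2=\{i>2K/3\}$.

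Let $R_i$ be the rank of $p_i$, with ties broken at random. For an index set $J$, put
$$
D_J(k,l)=\#\{i\in J:k<R_i\le l\}-|J|(l-k)/K .
$$
The screen is the event $G_K$ that the following three conditions hold.

**(G1)** Whenever $J$ is a short block, a long block, $I$, $H_1$ or $H_2$, and $0\le k\le l\le K$,
$$
|D_J(k,l)|\le\ell(l)^2\Big\{1+\sqrt{v(|J|)\,v(l-k)/K}\Big\}.
$$

**(G2)** No long block contains two of the ranks $1,\ldots,n^4$.

**(G3)** For $0\le j\le k\le l\le\min(K,B^4)$,
$$
\Big|\sum_bD_{I_b}(j,k)D_{I_b}(j,l)-(k-j)\Big(1-\frac{l-j}K\Big)\Big|\le n^{-1/4}\sqrt{\{v(k-j)+n\}\{v(l-j)+n\}} .
$$

These conditions ask that the ranks be evenly spread, that the smallest ones be isolated, and that the block counts vary as they do in a random permutation. They do not involve the test.

**Theorem 3.1.** *Suppose Assumption 1 holds.*

*(i) The probability of $G_K$ is the same under all exchangeable laws of $p$, and it tends to one.*

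*(ii) For every sequence $M_K\to\infty$ with $M_K\delta_K<1$,*
$$
\limsup_{K\to\infty}\ \sup_{\mathcal R}\ \sup_{P\in\mathcal P_K(a)}\big\{P(G_K,\ p\in\mathcal R)-\rho_K(\mathcal R,M_K\delta_K)\big\}\le0,
$$
*where $\mathcal R$ ranges over all combination regions.*

Applying part (ii) to a rescaled region gives a universal correction.

**Corollary 3.1.** *In the setting of Theorem 3.1, let $\mathcal R_K$ be combination regions of level $\alpha$ under independence. Reject when $G_K$ holds and the vector with entries $\min\{1,p_i/(1-M_K\delta_K)\}$ lies in $\mathcal R_K$. This test has size at most $\alpha+o(1)$, uniformly over $\mathcal P_K(a)$.*

Theorems 2.1 and 3.1 match. Consider all tests that are asymptotically as powerful as $\mathcal R_K$ against every i.i.d. law. Up to $o(1)$, the smallest worst-case size that they can attain over $\mathcal P_K(a)$ lies between
$$
\rho_K(\mathcal R_K,\delta_K/M_K)\qquad\text{and}\qquad\rho_K(\mathcal R_K,M_K\delta_K).
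$$
Both bounds involve only independent variables.

## 4 Properties of the Classical Test Statistics

Fix $\alpha\in(0,1)$. Call a sequence $\mathcal R_K$ *lossless* under the rate $a$ if there are tests $\varphi_K$, of any form, such that

- $\limsup_K\sup_{P\in\mathcal P_K(a)}E_P\varphi_K\le\alpha$, and
- $E\varphi_K\ge{\rm pr}(p\in\mathcal R_K)-o(1)$, uniformly over all i.i.d. laws of $p$.

For rates specified up to scale, there is a complete criterion.

**Theorem 4.1.** *Suppose Assumption 1 holds. Combination regions $\mathcal R_K$ are lossless under each of the rates $a_k(h)=k\,a(\lceil h/k\rceil)$, $k=1,2,\ldots$, if and only if $\limsup_K\rho_K(\mathcal R_K,c\delta_K)\le\alpha$ for every $c>0$.*

For the standard tests, no rescaling or regularity of the rate is needed.

**Theorem 4.2.** *Let $a$ be any rate, and let each test below have limiting size $\alpha$ under independence.*

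*(i) The Tippett and Simes tests are lossless.*

*(ii) The PCCT and the HMP are lossless if and only if $a(h)\log h\to0$.*

*(iii) The Fisher, Edgington, Stouffer and Pearson tests are lossless if and only if $h(\log h)^{2\beta}a(h)\to0$, where $\beta=0,\ 0,\ 1/2,\ 1$, respectively.*

*(iv) Fix $\lambda\in(0,1)$. All sequences of combination regions that depend only on the values $\min(p_i,\lambda)$ are lossless if and only if $ha(h)\to0$.*

*(v) The CCT is never lossless. Any tests that match its power against all i.i.d. laws have worst-case size tending to one.*

Part (iv) covers higher criticism and the Berk–Jones test with thresholds restricted to $(0,\lambda)$. It shows that the mixing condition of Ouyang et al. (2024) is exactly the right one for this class.

Parts (ii) and (v) give a new reason to prefer the PCCT. It was introduced because $p$-values near one reduce the power of the CCT. The CCT also relies on those $p$-values for its validity, and a mixing null can withhold them without leaving a trace.

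## 5 Conclusion

After a rank screen, strong mixing affects a combination test no more than a common rescaling of independent $p$-values does. The scale $\delta_K$ of this rescaling cannot be reduced.

The results are asymptotic and assume exactly uniform null marginals. The constants in the screen were chosen for the proof, and we make no claim about moderate $K$. The size guarantee covers all mixing nulls, whereas the power guarantee covers exchangeable alternatives. Visibly dependent data may fail the screen. One may then apply a test of level $\alpha'$ valid under arbitrary dependence, which adds at most $\alpha'$ to the size. Finding the most powerful test for such data remains open.

## Appendix: Technical Proofs

We use the following standard facts.

- **Covariance inequality.** If two $\sigma$-fields have mixing coefficient at most $\delta$, then $|{\rm cov}(f,g)|\le4\delta\|f\|_\infty\|g\|_\infty$ for real $f,g$ measurable with respect to them.
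- **Volkonskii and Rozanov (1959).** For complex functions $f_b$ of the long blocks with $|f_b|\le1$, $|E\prod_bf_b-\prod_bEf_b|\le16L\delta$.
- **Bernstein's inequality** (see Hoeffding, 1963). A binomial or hypergeometric $X$ with mean $\mu$ satisfies ${\rm pr}(|X-\mu|>y)\le2\exp\{-y^2/(2\mu+y)\}$.
- **Rosenthal (1970).** For independent centered $\xi_b$ and $q\ge2$, $E|\sum\xi_b|^q\le C_q\{(\sum E\xi_b^2)^{q/2}+\sum E|\xi_b|^q\}$.
- **Le Cam (1960), vector form.** Let $T_b$ be independent vectors, each equal to zero or a standard basis vector. Then $\sum T_b$ is within total variation distance $\sum{\rm pr}(T_b\ne0)^2$ of a vector of independent Poisson variables with the same means.

### A.1 Proof of Theorem 2.1

Let $\xi_i$, $i\in\mathbb Z$, be i.i.d. Bernoulli variables with ${\rm pr}(\xi_i=0)=(1-x)^{1/h}$. Given these, draw the $p_i$ independently. Take $p_i$ uniform on $(0,1-x]$ if $\xi_{i-h+1}=\cdots=\xi_i=0$, and uniform on $(1-x,1]$ otherwise. The marginals are uniform, and $\alpha_j=0$ for $j\ge h$.

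Events determined by $(p_i)_{i\le k}$ and by $(p_i)_{i>k}$ are conditionally independent given $\xi_{k-h+2},\ldots,\xi_k$. These variables all vanish with probability at least $1-x$. Each of the two conditional probabilities therefore has variance at most $x$. Hence $\alpha_j\le x\le a(j)$ for $j<h$.

All $K+h-1$ relevant $\xi_i$ vanish with probability at least $(1-x)^{1+K/h}$, which gives (2.1). For (2.2), take $h=m_K-1$ and $x=\delta_K/M$, and note that $a(h)>h/K\ge\delta_K/2$. ∎

### A.2 Proof of Proposition 2.1

Under independence, $T_{\rm HMP}-\log K$ converges to a $1$-stable law, whose density is positive on $\mathbb R$. Also, $\cot(\pi p/2)-2/(\pi p)$ extends continuously to $[0,1]$. It suffices to make $T_{\rm HMP}-\log K$ diverge on an event of probability near $1-e^{-1}$.

Fix $\lambda\in(0,1)$. Let $h\to\infty$ so slowly that $h\le\log K$ and $x=\lambda h/K\le a(h)$. Cut the indices into blocks of length $h$, and declare each block special independently with probability $x$. Fill special blocks with i.i.d. uniforms on $(0,x]$, and the others with i.i.d. uniforms on $(x,1]$. As in A.1, this law belongs to $\mathcal P_K(a)$.

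By Chebyshev's inequality, the ordinary blocks contribute $\log(1/x)+o_P(1)=\log K-\log h+O_P(1)$ to $T_{\rm HMP}$. A complete special block contributes $\lambda^{-1}\log h+O_P(1)$, and one exists with probability tending to $1-e^{-\lambda}$. Let $\lambda\uparrow1$. ∎

### A.3 Proof of Theorem 3.1(i)

Under an exchangeable law, the ranks form a uniform permutation.

After taking complements if necessary, $\pm D_J(k,l)$ is the deviation of a hypergeometric variable from its mean $v(|J|)v(l-k)/K$. So (G1) fails with probability at most $CB\sum_l(l+1)e^{-\ell(l)^2/4}\to0$. Condition (G2) fails with probability at most $n^8/L\to0$.

For a single triple in (G3), symmetry lets us take $j=0$. Let $U_i$ be i.i.d. uniforms and put
$$
X_b(k)=\#\{i\in I_b:U_i\le k/K\}-|I_b|k/K .
$$
Condition on exactly $k$ of the $U_i$ lying below $k/K$ and exactly $l$ below $l/K$. Then $\{X_b(k),X_b(l)\}_b$ has the law of $\{D_{I_b}(0,k),D_{I_b}(0,l)\}_b$. A binomial variable with integer mean $z$ equals $z$ with probability at least $1/(C\sqrt{z+1})$. So the conditioning event has probability at least $1/(CB^4)$.

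Unconditionally, the variables
$$
\xi_b=X_b(k)X_b(l)\big/\sqrt{\{v(k)+n\}\{v(l)+n\}}
$$
are independent. Since $E|X_b(k)|^{2q}\le C_q[\{v(k)/L\}^q+v(k)/L]$, we have $\sum_bE|\xi_b|^q\le C_qn^{1-q}$ for $q\ge2$. Rosenthal's inequality gives
$$
{\rm pr}\Big\{\Big|\sum_b(\xi_b-E\xi_b)\Big|>n^{-1/4}/2\Big\}\le C_qn^{-q/4}.
$$
Moreover, $\sum_bEX_b(k)X_b(l)=(|I|/K)\,k(1-l/K)$, where $1-|I|/K\le2n^{-3}$ and $k(1-l/K)\le\min\{v(k),v(l)\}$. There are at most $CB^{12}$ triples, so (G3) fails with probability at most $C_qB^{16}n^{-q/4}$. This tends to zero for a large fixed $q$. ∎

### A.4 Two lemmas

The first lemma says that two nearly independent vectors can agree only near a bounded number of fixed points. Its constant does not depend on the dimension.

**Lemma A.1.** *For each $\eta>0$ there is a $C$ with the following property. Let $X,Y$ be random vectors of the same finite length, whose $\sigma$-fields have mixing coefficient at most $\delta\le1/C$. Let $\Omega$ be an event on which $\|X-Y\|_\infty\le1$. Then, apart from probability $\eta$, $\Omega$ is a disjoint union of events of probability at least $1/C$, on each of which $X_j$ varies by at most $C(1+\log j)$ for every $j$.*

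*Proof.* Let $V$ and $W$ be discrete functions of $X$ and $Y$, respectively. Let $\mathcal T$ be a set of values, each taken by $V$ with probability at most $\theta$. Then
$$
{\rm pr}(V=W\in\mathcal T)\le\theta+4\delta. \tag{A.1}
$$
To see this, attach independent random signs $\zeta_t$ to the values. Apply the covariance inequality to $\zeta_V1\{V\in\mathcal T\}$ and $\zeta_W$, and average over the signs.

Replace $X$ and $Y$ by their integer parts, which still differ by at most one on $\Omega$. For a small $\theta>0$, put
$$
S_j=\{0\}\cup\{k:{\rm pr}(X_j=k)>\theta\},\qquad d_j(x)={\rm dist}(x_j,S_j),\qquad w_j(x)=j^{-2}e^{d_j(x)}.
$$
Take independent standard exponentials $\mathcal E_j$ and a fair bit $\xi$. Let $j(x)$ minimize $\mathcal E_j/w_j(x)$, and give $x$ the label $(j(x),\lfloor(x_{j(x)}+\xi)/2\rfloor)$. A label specifies an index $j$ and two consecutive integers. Let $\mathcal T$ contain the labels for which neither integer lies in $S_j$. Given the auxiliary variables, $X$ has each such label with probability at most $2\theta$.

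Suppose $\|x-y\|_\infty\le1$. Then $w_j(x)/w_j(y)\in[e^{-1},e]$, so $j(x)=j(y)=j$ with probability at least $e^{-2}w_j(x)/\sum_kw_k(x)$.

Suppose also that $d_j(x)\ge3+2\log j$ for some $j$. The total weight is then at least $e^3$, and the indices with $d_k(x)\le1$ carry less than half of it. Hence $x$ and $y$ receive the same label in $\mathcal T$ with probability at least $e^{-2}/4$. By (A.1),
$$
{\rm pr}\{\Omega,\ d_j(X)\ge3+2\log j\text{ for some }j\}\le4e^2(2\theta+4\delta).
$$

On the rest of $\Omega$, $X_j$ and $Y_j$ lie in the same component of the $(4+2\log j)$-neighborhood of $S_j$ in $\mathbb R$. Each component has length at most $(1+1/\theta)(8+4\log j)$.

Apply (A.1) again, now to the two vectors of components, using a dummy symbol outside the neighborhoods. Values of probability at most $\theta$ account for at most $\theta+4\delta$. The other values define at most $1/\theta$ subevents of $\Omega$. Discard those of probability below $\theta^2$, and choose $\theta$ small. ∎

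**Lemma A.2.** *Under a law in $\mathcal P_K(a)$, let $F_1,F_2,\ldots$ be events determined by the successive short blocks, or by the successive long blocks. If ${\rm pr}(\bigcap_bF_b)\ge c>0$, then $\sum_b\{1-{\rm pr}(F_b)\}\le4/c^2$.*

*Proof.* Let $O_b$ be the event that $F_b$ fails and $F_{b'}$ holds whenever $|b'-b|\ge2$. Two applications of mixing give $c^2\{1-{\rm pr}(F_b)\}\le{\rm pr}(O_b)+2\delta$. At most two of the $O_b$ occur together, and there are at most $1/\delta$ blocks. ∎

### A.5 Proof of Theorem 3.1(ii)

Fix arbitrary sequences of null laws and regions $\mathcal R$, and fix $\eta\in(0,1)$. By lowering $M_K$, we may assume that $x=M_K\delta\to0$. We prove that
$$
{\rm pr}(G_K,\ p\in\mathcal R)\le\rho_K(\mathcal R,x)+\eta+o(1).
$$
The plan is to construct an independent sample whose order statistics lie below those of a rejected data vector.

Throughout, $K$ is large and $C$ denotes constants depending only on $\eta$ and $a$. A *grid point* is a multiple of $1/K$ in $[0,1]$, and $s,t,u$ always denote grid points. Put
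$$
N_J(s,t)=\#\{i\in J:s<p_i\le t\},\qquad N=N_{\{1,\ldots,K\}},\qquad u_0=n/K,
$$
$$
\sigma_{s,t}=1+\sqrt{v(Kt-Ks)},\qquad \sigma_u=\sqrt{v(Ku)},\qquad \varepsilon=1/\log B .
$$
For $u_0\le u\le1-\delta$ we have $\sigma_u\ge\sqrt n$ and $\sigma_{u_0,u}\le3\sigma_u$. Also $L\ge n^{16}$, $L\delta\le n^{-3}$ and $1-|I|/K\le2n^{-3}$.

We write $\Lambda_t$ for bounds of the form $C\ell(Kt)^C$, and $\Lambda$ for bounds of the form $C(\log B)^C$. Both may change from line to line. We may replace $\Lambda_t$ by $\Lambda$ when $Kt\le2B^3$, and $\Lambda n^{-c}\to0$ for every $c>0$.

**Step 1. The counts are nearly deterministic.**

Let $\Omega$ be the part of $G_K$ on which

- $N(0,t)\le(B+Kt)^3$ for all $t$,
- $p_i>u_0$ for all $i\notin I$, and
- $p_i>u_0/n^2$ for all $i$.

Markov's inequality gives ${\rm pr}(G_K\setminus\Omega)\to0$. On $\Omega$ we have $\ell\{N(0,t)\}\le C\ell(Kt)$.

Let $O$ be an interval $(s,t]$ or its complement, and write $N_J(O)$ for the corresponding count. By (G1), on $\Omega$,
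$$
\Big|\sqrt{KN_{H_i}(O)/|H_i|}-\sqrt{N(O)}\Big|\le C\ell(Kt)^2,\qquad i=1,2.
$$
List these sets in order of increasing $t$, so that the position of $O$ is at most $2(Kt+1)^2$. Apply Lemma A.1 to the square roots computed from $H_1$ and from $H_2$, divided by $2C\ell(Kt)^2$.

This gives disjoint *pieces* $E_k\subset\Omega$, each of probability at least $1/C$. Their union $E_*$ satisfies ${\rm pr}(\Omega\setminus E_*)\le\eta$. If there are no pieces, the proof is complete.

On a piece, $\sqrt{N(O)}$ varies by at most $\Lambda_t$. By Markov's inequality, each piece contains an outcome with $N(O)\le CK|O|$. Using both an interval and its complement, we obtain on each piece
$$
N(0,t)\le\Lambda_t(1+Kt),\qquad v\{N(s,t)\}\le\Lambda_t\sigma_{s,t}^2,\qquad \sup_{E_k}N(s,t)-\inf_{E_k}N(s,t)\le\Lambda_t\sigma_{s,t}. \tag{A.2}
$$

**Step 2. Reduction to independent blocks.**

Let $\nu_k(s,t)$ be the value of $N(s,t)/K$ at one fixed outcome in $E_k$. By (G1) and (A.2), on $E_k$ every short or long block $J$ satisfies
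$$
|N_J(s,t)-|J|\nu_k(s,t)|\le\Lambda_t\big\{1+\sigma_{s,t}\sqrt{|J|/K}\big\}\quad\text{for all }s<t. \tag{A.3}
$$
Fix the tolerance on the right. For each $k$, this is a condition on the block $J$ alone.

By Lemma A.2, there is a long block which, together with its short blocks, satisfies (A.3) for both $\nu_1$ and $\nu_k$ with positive probability. Hence $|J|\,|\nu_1-\nu_k|$ is at most twice the tolerance, for both block lengths.

Let $F(J)$ be the event that (A.3) holds for $\nu_1$ with three times the tolerance. Let $F_b$ be the intersection of $F(I_b)$ and of the events $F(J)$ for the short blocks $J\subset I_b$. Then $E_*\subset F:=\bigcap_bF_b$. Lemma A.2 gives
$$
\sum_{J\text{ short}}[1-{\rm pr}\{F(J)\}]\le C,\qquad\sum_b\{1-{\rm pr}(F_b)\}\le C. \tag{A.4}
$$

Let $Q$ be the law under which the long blocks are independent and block $b$ has its conditional law given $F_b$. For any real functions $f_b$ of the long blocks,
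$$
\text{each piece contains an outcome with }\ \Big|\sum_b(f_b-E_Qf_b)\Big|\le C\Big(\sum_b{\rm var}_Qf_b\Big)^{1/2}. \tag{A.5}
$$
To prove this, apply the Volkonskii–Rozanov inequality to $1_{F_b}e^{i\theta f_b}$. It shows that the characteristic functions of $\sum f_b$ under ${\rm pr}(\cdot\mid F)$ and under $Q$ differ by at most $Cn^{-3}$. The truncation inequality for characteristic functions then bounds the conditional probability of a deviation exceeding $y$ by $Cy^{-2}\sum{\rm var}_Qf_b+Cn^{-3}$. Since each piece has probability at least $1/C$, (A.5) follows.

**Step 3. The conditional means.**

Call a long block *extreme* if it contains a $p$-value at most $u_0$. Let $F_b^\circ$ be the event that $F_b$ holds and $I_b$ is not extreme. Then ${\rm pr}(F_b^\circ)\ge1/C$ and $\sum_b\{1-{\rm pr}(F_b^\circ)\}\le Cn$.

For $u_0\le u\le1-\delta$, define
$$
Y_b(u)=N_{I_b}(u_0,u),\qquad\mu_b(u)=E\{Y_b(u)\mid F_b^\circ\},\qquad\mu(u)=\frac K{|I|}\sum_b\mu_b(u).
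$$
We claim that
$$
\sum_b\{\mu_b(u)-|I_b|(u-u_0)\}_+\le C\delta Ku+\Lambda_u\sigma_u/n. \tag{A.6}
$$
The first term on the right is the source of the rescaling in the theorem.

For a short block $J\subset I_b$, put $Y=N_J(u_0,u)$ and $\bar y=E\{Y\mid F(J)\}$. Since $Y\ge0$ and the marginals are uniform,
$$
\bar y\le m(u-u_0)\big(1+C[1-{\rm pr}\{F(J)\}]\big).
$$
On $F(J)$, $Y$ lies in an interval of length $r\le\Lambda_u(1+\sqrt\delta\,\sigma_u)$. Therefore
$$
E(Y\mid F_b^\circ)-\bar y=\frac{E\{\bar y-Y;\ F(J)\setminus F_b^\circ\}}{{\rm pr}(F_b^\circ)}\le C\min(\bar y,r)\{1-{\rm pr}(F_b^\circ)\}.
$$
If $u\le1/2$, then $\bar y\le C\delta\sigma_u^2$, so $\min(\bar y,r)\le\Lambda_u\sqrt\delta\,\sigma_u$. If $u>1/2$, then $\sigma_u^2\ge m$. In both cases $\min(\bar y,r)\le\Lambda_u\sigma_un^{-10}$. Sum over the $n^3$ short blocks in each $I_b$ and then over $b$. With (A.4), this proves (A.6).

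**Step 4. Decomposition of the counts.**

Put
$$
Z_b(u)=\frac K{|I|}\{Y_b(u)-\mu_b(u)\}1_{F_b^\circ},\qquad S(u)=\sum_bZ_b(u).
$$
Then $E_QZ_b(u)=0$ and $|Z_b(u)|\le\Lambda_u(1+\sigma_u/\sqrt L)\le\Lambda_u\sigma_un^{-1/2}$.

On $E_*$ there are at most $\Lambda n$ extreme blocks, by (A.2). If $Ku\le n^3$, then $N(0,u)\le n^4$. So (G2) gives $Y_b(u)=0$ for each extreme block, while $\mu_b(u)\le Cn^3/L$. If $Ku>n^3$, then $|Y_b(u)-\mu_b(u)|\le\Lambda_u\sigma_un^{-3/2}$. Thus, on $E_*$,
$$
\sum_{b\text{ extreme}}|Y_b(u)-\mu_b(u)|\le\Lambda_u\sigma_un^{-1/2}. \tag{A.7}
$$
Combining this with (G1) for $J=I$ and with (A.2), we get, on $E_*$,
$$
|N(u_0,u)-\mu(u)-S(u)|\le\Lambda_u\sigma_un^{-1/2}. \tag{A.8}
$$

Now let $u_0\le s<t\le1-\delta$. We have
$$
|Z_b(t)-Z_b(s)|\le\Lambda_t(1+\sigma_{s,t}/\sqrt L),\qquad E_Q|Z_b(t)-Z_b(s)|\le C\sigma_{s,t}^2/L .
$$
The second bound holds because the mean absolute deviation of a nonnegative count is at most twice its mean. We apply this to the shorter of $(s,t]$ and its complement.

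Use the first bound if $\sigma_{s,t}^2\ge L$, and both bounds otherwise. This gives
$$
{\rm var}_Q\{S(t)-S(s)\}\le\Lambda_t\sigma_{s,t}^2. \tag{A.9}
$$
By (A.5), each piece contains an outcome with $|S(t)-S(s)|\le\Lambda_t\sigma_{s,t}$. By (A.2) and (A.8), it follows that everywhere on $E_*$,
$$
|S(t)-S(s)|\le\Lambda_t\{\sigma_{s,t}+(\sigma_s+\sigma_t)n^{-1/2}\},\qquad|N(u_0,u)-\mu(u)|\le\Lambda_u\sigma_u. \tag{A.10}
$$

**Step 5. The comparison sample.**

*The lower tail.* Divide $(0,u_0]$ into $n^2$ equal bins. Let $T_b$ be the basis vector $e_i$ if the smallest $p$-value of $I_b$ lies in bin $i$, and zero if $I_b$ is not extreme. On $E_*$, the vector $T=\sum_bT_b$ records all $p$-values in $(0,u_0]$, and its first entry is zero.

Let $T^*=\sum_bT_b^*$, where the $T_b^*$ are independent with the $Q$-laws of the $T_b$. Then ${\rm pr}(T_b^*\ne0)\le Cn/L$. By (A.4), each entry of $T^*$ has mean at most $(1+C/L)/n$.

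For an i.i.d. uniform sample $U$ of size $K$, each bin count has mean $1/n$. Apply Le Cam's inequality to both vectors of counts. We can then couple $T^*$ with the points of $U$ in $(0,u_0]$ so that, with probability tending to one,

> (a) for each $i\ge2$, bin $i-1$ contains at least as many points of $U$ as the $i$th entry of $T^*$, and $U$ has at most $2n$ points in $(0,u_0]$.

*The remaining points.* Let $V_1,V_2,\ldots$ be i.i.d. uniforms, independent of this coupling. Complete $U$ using the first terms of this sequence that exceed $u_0$. As an unordered sample, $U$ is i.i.d. uniform. Denote its counts by $N^U$, and put
$$
A(t)=\#\{i\le K:u_0<V_i\le t\}-K(t-u_0).
$$
By Bernstein's inequality and a union bound, with probability tending to one,

> (b) $|A(t)-A(s)|\le\ell(Kt)^2\sigma_{s,t}$ for all $u_0\le s<t$, and $V_i>n^{-2}$ for $K-2n<i\le K$.

*A small distortion.* Let $\chi(z)=\min(z,\sqrt z,B^2)$ and
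$$
H(w)=w+6\varepsilon\,\chi\{v(Kw)\}/K,\qquad0\le w\le1.
$$
This is a distribution function, and
$$
K\int_0^1(H'-1)^2\le72\varepsilon^2(1+\log B)\to0 .
$$
So samples of size $K$ from $H$ and from the uniform law are at vanishing total variation distance. Hence $W_i=(1-x)H^{-1}(U_i)$ satisfies
$$
{\rm pr}(W\in\mathcal R)\le\rho_K(\mathcal R,x)+o(1). \tag{A.11}
$$

Let $\mathcal U$ be the set of grid points obtained by rounding up real numbers $y\in(u_0,1-x)$. It is contained in $(u_0,1-\delta]$. For $u\in\mathcal U$, define
$$
u^+=u+K^{-1}\big\lfloor xKu/4+5\varepsilon\sigma_u1\{Ku\le B^3\}\big\rfloor\le2u.
$$
If $y$ rounds up to $u$ and $w=y/(1-x)$, then
$$
u^+\le H(w). \tag{A.12}
$$
Indeed, $K(w-y)\ge xKu/2$, which settles the case $Ku>B^3$. If $Ku\le B^3$, then $\sigma_u\le\chi\{v(Kw)\}+K(w-y)+2$. Therefore
$$
K\{H(w)-u\}\ge K(w-y)/2+6\varepsilon\sigma_u-2,
$$
and (A.12) follows because $\varepsilon\sigma_u\ge\varepsilon\sqrt n\to\infty$.

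Under (a), the sample $U$ contains every $V_i>u_0$ with $i\le K-2n$. If $u^+>n^{-2}$, then $2n\le\varepsilon\sigma_u$. So (a) and (b) imply
$$
N^U(u_0,u^+)\ge\mu(u)+\Delta(u)+A(u^+)-\varepsilon\sigma_u,\qquad\text{where }\Delta(u)=K(u^+-u_0)-\mu(u). \tag{A.13}
$$

*Active points.* Our aim is the inequality
$$
N(u_0,u)\le N^U(u_0,u^+)\qquad(u\in\mathcal U). \tag{A.14}
$$
By (A.10) and (A.13), there is a constant $C_1$ such that (A.14) holds on $E_*$, under (a) and (b), whenever $\Delta(u)\ge C_1\ell(Ku)^{C_1}\sigma_u$. Call the other points of $\mathcal U$ *active*. They form a deterministic set.

If $Ku>B^3$, then $\delta Ku\ge(Ku)^{2/3}$. Since $x/\delta\to\infty$, (A.6) shows that such a point is not active. If $Ku\le B^3$, then (A.6) gives
$$
\Delta(u)\ge xKu/8+4\varepsilon\sigma_u. \tag{A.15}
$$
Thus every active point satisfies $\delta Ku\le\Lambda\sigma_u$ and $\mu(u)\ge K(u-u_0)-\Lambda\sigma_u$. Using (A.6) and (A.10) again, we obtain, for active $u$ and on $E_*$,
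$$
K(u^+-u)+\sum_b|\mu_b(u)-|I_b|(u-u_0)|+|N(u_0,u)-K(u-u_0)|\le\Lambda\sigma_u. \tag{A.16}
$$

**Step 6. Covariances at active points.**

We show that, for active $u\le u'$,
$$
|{\rm cov}_Q\{S(u),S(u')\}-{\rm cov}\{A(u),A(u')\}|\le\Lambda n^{-1/4}\sigma_u\sigma_{u'}. \tag{A.17}
$$
Work on $E_*$, and put
$$
D_b(u)=Y_b(u)-|I_b|N(u_0,u)/K=D_{I_b}\{N(0,u_0),N(0,u)\}.
$$
Consider the vector with entries $D_b(u)-\{Y_b(u)-\mu_b(u)\}$. Its $\ell^1$ norm is at most $\Lambda\sigma_u$, by (A.16). Its $\ell^\infty$ norm is at most $\Lambda\sigma_un^{-1/2}$, by (G1) and the definition of $F_b$.

Since $N(0,u')\le B^4$, (G3) applies. In particular, it gives $\sum_bD_b(u)^2\le\Lambda\sigma_u^2$. Together with (A.7) and $K/|I|=1+O(n^{-3})$, these bounds yield
$$
\sum_b\{D_b(u)-Z_b(u)\}^2\le\Lambda\sigma_u^2n^{-1/2},
$$
and likewise at $u'$.

By the Cauchy–Schwarz inequality, (G3) and (A.16), everywhere on $E_*$,
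$$
\Big|\sum_bZ_b(u)Z_b(u')-K(u-u_0)(1-u'+u_0)\Big|\le\Lambda n^{-1/4}\sigma_u\sigma_{u'} .
$$
The subtracted term is exactly ${\rm cov}\{A(u),A(u')\}$. By (A.9) and the bound on $|Z_b|$, the sum has $Q$-variance at most $\Lambda\sigma_u^2\sigma_{u'}^2/n$. Applying (A.5) to it proves (A.17).

**Step 7. Replacement.**

On each side of $1/2$, group the active points into cells on which $\sigma_u^2$ varies by a factor of at most $1+(\log B)^{-C_2}$. Since $n\le\sigma_u^2\le B^3$, we need only $d\le\Lambda$ cells. Choose an active representative $u_j$ in each.

For a large enough constant $C_2$, (A.10), (A.16) and (b) give
$$
|S(u)-S(u_j)|\le\varepsilon\sigma_u/2,\qquad|A(u^+)-A(u_j)|\le\varepsilon\sigma_u/2 \tag{A.18}
$$
for every $u$ in cell $j$. Let $\mathbf Z_b$, $\mathbf S$ and $\mathbf A$ be the vectors of values of $Z_b$, $S$ and $A$ at the $u_j$, each divided by $\sigma_{u_j}$.

Let $\mathcal B$ be the finite set of values of $(T,\mathbf S)$ on $E_*\cap\{p\in\mathcal R\}$. For each $\tau$, take the indicator of the $\varepsilon/4$-neighborhood, in the sup norm, of the section $\mathcal B_\tau$. Convolve it with a smooth product kernel supported in $[-\varepsilon/4,\varepsilon/4]^d$. The result $\Psi(\tau,z)$ takes values in $[0,1]$ and has these properties:

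- it equals one on $\mathcal B$;
- it vanishes unless $z$ is within $\varepsilon/2$ of $\mathcal B_\tau$;
- its partial derivatives in $z$ of order at most three are bounded by $C\varepsilon^{-3}$.

We claim that
$$
{\rm pr}(E_*,\ p\in\mathcal R)\le E\{1_F\Psi(T,\mathbf S)\}\le E\Psi(T^*,\mathbf A)+o(1). \tag{A.19}
$$
The first inequality is immediate.

For the second, let $\Gamma_b$ be centered Gaussian vectors with covariances $\Sigma_b=E_Q\mathbf Z_b\mathbf Z_b^\top$, independent of each other and of everything else. Subscripts $\le b$ and $>b$ denote partial sums. Put
$$
\Psi_b(\tau,z)=E\Psi(\tau+T^*_{>b},z+\Gamma_{>b}),\qquad h_b=E\{1_{F_1\cap\cdots\cap F_b}\Psi_b(T_{\le b},\mathbf Z_{\le b})\}\prod_{b'>b}{\rm pr}(F_{b'}).
$$
The vectors $T_b$ and $\mathbf Z_b$ are never both nonzero. Therefore
$$
\begin{aligned}
\Psi_b(\tau+T_b,z+\mathbf Z_b)={}&\Psi_b(\tau,z)+\sum_i1\{T_b=e_i\}\{\Psi_b(\tau+e_i,z)-\Psi_b(\tau,z)\}\\
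&+\nabla\Psi_b(\tau,z)^\top\mathbf Z_b+\tfrac12\mathbf Z_b^\top\nabla^2\Psi_b(\tau,z)\mathbf Z_b+O(\Lambda|\mathbf Z_b|^3).
\end{aligned}
$$
Insert the sums over the earlier blocks for $(\tau,z)$, and multiply by $1_{F_1\cap\cdots\cap F_b}$. There are at most $\Lambda n^2$ main terms. Each is a function of the earlier blocks times a function of block $b$, both bounded by $\Lambda$. By the covariance inequality, each expectation factors with error at most $\Lambda\delta$.

Expanding $\Psi_{b-1}(\tau,z)=E\Psi_b(\tau+T_b^*,z+\Gamma_b)$ gives the $Q$-expectations of the same main terms. The error is at most $\Lambda\{{\rm pr}(T_b^*\ne0)\,{\rm tr}\,\Sigma_b+({\rm tr}\,\Sigma_b)^{3/2}\}$.

We have $|\mathbf Z_b|\le\Lambda n^{-1/2}$, and $\sum_b{\rm tr}\,\Sigma_b\le\Lambda$ by (A.9). Summing over $b$ gives
$$
|h_L-h_0|\le\Lambda(n^2L\delta+n/L+n^{-1/2})\to0.
$$
Here $h_L=E\{1_F\Psi(T,\mathbf S)\}$ and $h_0\le E\Psi(T^*,\sum_b\Gamma_b)$.

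By (A.17) and Gaussian interpolation, changing the covariance of $\sum_b\Gamma_b$ to that of $\mathbf A$ costs at most $\Lambda n^{-1/4}$. The independent summands of $\mathbf A$ have coordinates bounded by $n^{-1/2}$ and total variance at most $\Lambda$. So the ordinary Lindeberg argument replaces this Gaussian vector by $\mathbf A$ at cost $\Lambda n^{-1/2}$. This proves (A.19).

**Step 8. Conclusion.**

Suppose that $\Psi(T^*,\mathbf A)>0$ and that (a) and (b) hold. Then there is an outcome $\omega\in E_*$ with
$$
p(\omega)\in\mathcal R,\qquad T(\omega)=T^*,\qquad\|\mathbf S(\omega)-\mathbf A\|_\infty\le\varepsilon/2 .
$$
Evaluate $N$ at $\omega$. For active $u$, (A.8) and (A.18) give
$$
N(u_0,u)\le\mu(u)+A(u^+)+3\varepsilon\sigma_u .
$$
By (A.13) and (A.15), inequality (A.14) holds at every active point, and hence on all of $\mathcal U$.

We now have $\#\{i:p_i(\omega)\le y\}\le\#\{i:W_i\le y\}$ for every real $y$:

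- For $y\le u_0$, this follows from (a) and $W_i\le U_i$.
- For $u_0<y<1-x$, it follows from (a), (A.12) and (A.14).
- For $y\ge1-x$, the right side equals $K$.

So each order statistic of $W$ is at most the corresponding order statistic of $p(\omega)$. Since $\mathcal R$ is a combination region, $W\in\mathcal R$.

It follows that $E\Psi(T^*,\mathbf A)\le{\rm pr}(W\in\mathcal R)+o(1)$. Combining this with (A.11), (A.19) and Step 1 gives
$$
{\rm pr}(G_K,\ p\in\mathcal R)\le\rho_K(\mathcal R,x)+\eta+o(1).
$$
The laws, the regions and $\eta$ were arbitrary. ∎

### A.6 Proof of Theorem 4.1

For the rate $a_k$, the block length defined in Section 2 lies in $(k(m_K-1),km_K]$. Its scale therefore lies in $[k\delta_K/2,k\delta_K]$ for large $K$.

Suppose the stated condition holds. A diagonal choice gives $M_K\to\infty$ with $\limsup_K\rho_K(\mathcal R_K,kM_K\delta_K)\le\alpha$. Theorem 3.1, applied to $a_k$, shows that the screened test has both required properties.

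Conversely, suppose $\mathcal R_K$ is lossless under $a_k$, with $k>6c$. Then (2.2), applied to $a_k$, gives $(1-6c/k)\limsup_K\rho_K(\mathcal R_K,c\delta_K)\le\alpha$. Let $k\to\infty$. ∎

### A.7 Proof of Theorem 4.2

For the sufficiency statements, replace $a(h)$ by $\max\{a(h),h^{-2}\}$. This preserves each stated condition and ensures Assumption 1. By Theorem 3.1, it then suffices to find $M_K\to\infty$ with $\rho_K(\mathcal R_K,M_K\delta_K)\to\alpha$. For necessity we use (2.1).

(i) Multiplying independent $p$-values by $1-x$ divides the rejection thresholds by $1-x$. The Simes size is then $\{\alpha+o(1)\}/(1-x)$. The Tippett size is $1-\{1-t_K/(1-x)\}^K$, where $Kt_K\to-\log(1-\alpha)$. Both tend to $\alpha$ whenever $x\to0$.

(ii) Suppose $x\log K\to c\ge0$. By the facts recalled in A.2, multiplication by $1-x$ shifts the limit law of the centered HMP statistic by $c$. It shifts that of the PCCT by $2c/\pi$. The limiting rejection probability is therefore $\alpha$ if $c=0$, and larger than $\alpha$ if $c>0$.

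If $a(h)\log h\to0$, then $\delta_K\log K\to0$, which proves sufficiency. Otherwise $a(h)\ge c/\log h$ along a subsequence, for some $c>0$. Take $K=h$ and $x=c/\log h$ in (2.1). The factor there tends to one, which proves necessity.

(iii) As $x\to0$, the mean of $\phi(p_i)$ increases by
$$
\frac1{1-x}\int_{1-x}^1\{E_0\phi-\phi(p)\}\,dp\ \sim\ c_\phi\,x\{\log(1/x)\}^\beta\,{\rm sd}_0(\phi)
$$
for a constant $c_\phi>0$. Suppose $\sqrt K\,x\{\log(1/x)\}^\beta\to z$. By the central limit theorem, the rejection probability tends to $\Phi\{\Phi^{-1}(\alpha)+c_\phi z\}$.

If $h(\log h)^{2\beta}a(h)\to0$, then $\delta_K\sqrt K(\log K)^\beta\to0$, which proves sufficiency.

Otherwise, for some $c>0$, we have $x:=c/\{h(\log h)^{2\beta}\}\le a(h)$ along a subsequence. Take $K=\lfloor\theta^2h^2(\log h)^{2\beta}\rfloor$. By (2.1), any tests with the required power have limiting worst-case size, along this subsequence, at least
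$$
e^{-c\theta^2}\,\Phi\{\Phi^{-1}(\alpha)+c_\phi c\,\theta\}.
$$
This exceeds $\alpha$ for small $\theta>0$.

(iv) The laws of $\min(p_i,\lambda)$ under $E_x$ and $E_0$ have $\chi^2$ divergence $O(x^2)$. If $ha(h)\to0$, choose $M_K\to\infty$ with $K(M_K\delta_K)^2\to0$. The two product laws are then at vanishing total variation distance, which proves sufficiency. For necessity, apply the argument of (iii) to $\phi(p)=1\{p<\lambda\}$, for which $\beta=0$.

(v) Let $h\to\infty$ so slowly that $h\le K$ and $x=\sqrt h/K\le a(h)$. The factor in (2.1) tends to one, and $Kx\to\infty$. We have
$$
T_{\rm CCT}\ge\frac1K\sum_i\cot(\pi p_i)1\{p_i>1/K\}.
$$
Under $E_x$, the right side has bounded variance. Its mean is
$$
\frac1{1-x}\int_{1/K}^x\cot(\pi p)\,dp\sim\frac{\log(Kx)}\pi\to\infty .
$$
The critical value of the CCT stays bounded, so its rejection probability under $E_x$ tends to one. The claim follows from (2.1). ∎
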